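# Tight Worst-Case Prediction Times for Real-Time Gaussian Process Regression with Half-Integer Matérn Kernels in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns during operation needs a prediction and an error bound within a fixed time after every measurement. The LoG-GP of Lederer et al. (2021) provides both in polylogarithmic time, but its error bound does not vanish as data accumulate. We determine how far this can be improved for Matérn kernels of half-integer smoothness in fixed dimension. Given data-independent tables, a deterministic method processes any stream of at most $N$ samples with $O(\log\log N)$ real operations per update and $O(\log\log\log N)$ per prediction, both in the worst case. Its variance is within a factor $1+\varepsilon$ of the exact posterior variance. This variance also bounds the mean squared error when the inputs are independent of the function and the noise. An unconditional cell-probe lower bound shows that the prediction time is optimal. More generally, for every worst-case update budget $U\ge\log\log N$, approximating the variance takes $\Theta(\log\log(4+\log N/\log U))$ accesses to words of logarithmic length.

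## 1. Introduction

Gaussian process (GP) regression is attractive in safety critical applications because its posterior variance yields a bound on the model error (Lederer et al., 2019). In a control loop, updates and predictions also have deadlines. The relevant cost is therefore the longest time that any single operation can take.

Existing methods give up either accuracy or speed. Fixed features and fixed inducing grids make the cost independent of the number of samples $N$, but they change the kernel (Gijsberts & Metta, 2013; Stanton et al., 2021). Adaptive sketching preserves the posterior variance up to a factor (Calandriello et al., 2019). Its cost is polynomial in the effective dimension, which can grow as a power of $N$ for Matérn kernels. The LoG-GP (Lederer et al., 2021) grows a tree of local GPs of bounded size. Under assumptions on the inputs and the tree, it updates in $O_p(\log N)$ and predicts in $O_p(\log^2N)$ time. However, models of bounded size have variances bounded away from zero. This leaves open whether logarithmic time is the limit, and whether accuracy must be lost to reach it.

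We answer both questions negatively for half-integer Matérn kernels in fixed dimension, and we identify the actual limit on the prediction time. Let
$$\Lambda(N,U)=\log_2\log_2\Big(4+\frac{\log N}{\log U}\Big).$$
For each $U\ge\log\log N$, we construct a method with worst-case update time $O(U)$ and prediction time $O(\Lambda(N,U))$. Its variance is within $1+\varepsilon$ of the exact one at every point, at every time and on every stream. We prove a matching lower bound that holds even for constant-factor approximations of the variance. Thus the optimal prediction time is $\Theta(\log\log\log N)$ with polylogarithmic updates, and it is constant only with updates of cost $N^{\Omega(1)}$. We know of no earlier sublogarithmic method with this accuracy, and of no earlier superconstant cell-probe bound for the problem.

Section 2 states the problem. Section 3 presents the construction and Section 4 the lower bound. Related work and all proofs are in the appendix.

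## 2. Problem Set-up

Samples $(x_n,y_n)$ with $x_n\in\mathbb X=[0,1)^d$ arrive one at a time. An upper bound $N\ge16$ on their number is known.

**Assumption 2.1.** We have $y_n=f(x_n)+\epsilon_n$, where $f\sim\mathcal{GP}(0,k)$ for a fixed Matérn kernel $k$ of smoothness $\nu\ge1/2$. The noise is i.i.d. standard Gaussian and independent of $f$. The inputs form an arbitrary fixed sequence.

Unit noise variance is only a normalization. The posterior variance after $t$ samples is given, in terms of the reproducing kernel Hilbert space norm, by
$$\sigma_t^{-2}(x)=\min\Big\{\|g\|_k^2+\sum_{n\le t}g(x_n)^2:\ g(x)=1\Big\}.\tag{1}$$
Taking $g=k(\cdot,x)/k(x,x)$ shows that a GP with at most $\bar N$ samples has variance at least $(\bar N+1/k(x,x))^{-1}$. The error bound of a LoG-GP with leaf capacity $\bar N$ therefore has a positive floor. We ask instead for outputs $\tilde\mu_t,\tilde\sigma_t$ such that
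$$\sigma_t^2(x)\le\mathbb E\big(f(x)-\tilde\mu_t(x)\big)^2\le\tilde\sigma_t^2(x)\le(1+\varepsilon)\sigma_t^2(x)\tag{2}$$
for all $t\le N$ and $x\in\mathbb X$.

The construction is analyzed on a real RAM with floor function. It uses zero-initialized arrays of size $N^{O(1)}$ and precomputed tables that do not depend on the data. The lower bound is proved in the cell-probe model, where all state is kept in $w$-bit cells and only memory accesses are charged.

Constants $C$ depend only on $k$ and $d$. Constants in $O(\cdot)$ may also depend on $\varepsilon$. Matrices are ordered as quadratic forms, and $X(P)$ means $P^TXP$.

## 3. Lazily Rebuilt Local Experts

The method maintains local experts at $O(\log\log N)$ spatial scales. Fine scales react slowly to new data, so they can be rebuilt in the background. Only a bounded number of scales matter at any test point, and binary search finds them. We need the following restriction, which includes the usual choices of $\nu$.

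**Assumption 3.1.** The smoothness satisfies $\nu\in\{1/2,3/2,5/2,\dots\}$.

By appending a zero coordinate if necessary, we may assume that $d$ is odd. Then $s=\nu+d/2$ is an integer. Expanding the reciprocal spectral density gives, for $g\in H^s(\mathbb R^d)$,
$$\|g\|_k^2=\int e(g),\qquad e(g)=\sum_{|\alpha|\le s}\kappa_\alpha(D^\alpha g)^2,\qquad\kappa_\alpha>0.$$

### 3.1. Local Summaries

For weight functions $\omega,\theta\ge0$ and a finite set $Z$, define the *summary*
$$S_t(u,y)=\inf\Big\{\int\omega\,e(g)+\sum_{n\le t}\theta(x_n)\big(g(x_n)-y_n\big)^2:\ g\in H^s,\ g|_Z=u\Big\}.\tag{3}$$
This is a quadratic form in $(u,y)$. We store only its $uu$-block and the coefficients of the terms linear in $u$ at the observed $y$. These suffice for adding forms and for minimizing over coordinates of $u$. We write $S\sim_\delta S'$ if $e^{-\delta}S\le S'\le e^\delta S$ for all $(u,y)$. Both operations preserve this relation.

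In the *$\theta$-model*, sample $n$ has noise variance $1/\theta(x_n)$ and is omitted if $\theta(x_n)=0$. For $\omega=1$, (3) is the precision form of the Gaussian vector $(f|_Z,y)$ in this model.

**Scales.** We may assume $U\le N$. Put $c=1/(200d)$ and
$$j_0=\max\{j_*,\lfloor c\log_2U\rfloor\},\qquad j_{i+1}=\lceil(1+c)j_i\rceil,\qquad h_i=2^{-j_i},\qquad h_{-1}=1,$$
where $j_*$ is a sufficiently large constant depending on $k,d,\varepsilon$. For $i\ge0$, the ratio $\gamma_i=h_{i+1}/h_i$ lies between $h_i^{2c}$ and $h_i^c$. Let $K\ge1$ be minimal with $h_K\le N^{-2}$. Then $K=O(\log\log N)$ and $\log(K+1)=O(\Lambda(N,U))$.

A *cell of level $i$* is a dyadic cube of side $h_i$. Fix a power of two $n_0$ and a subset of $n_0^{-1}\mathbb Z^d\cap[1/4,3/4]^d$ that is unisolvent for polynomials of degree less than $s$. Its scaled copy in a cube $Q$ is denoted by $Z_Q$, and the corresponding interpolation operator by $I_Q$.

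The data structure has two kinds of *nodes*, each with an associated cube.

**Splines.** Let $\phi$ be the cardinal B-spline of degree $2s$. The splines of level $i$ are the functions $B(z)=\prod_l\phi(z_l/h_i-a_l)$ with $a\in\mathbb Z^d$. They sum to one, and each is a positive combination of splines of level $i+1$. We use the levels $2,\dots,K+2$. The summary $S_{B,t}$ is (3) with
$$\omega=\theta=B,\qquad Z=Z_B=h_{i+1}\mathbb Z^d\cap\{B>0\}.$$
The cube of $B$ is the central cell of its support.

**Windows.** For $0\le i\le K$, each cell $Q\subset\mathbb X$ of level $i-1$ is the cube of a window. Its weight $\theta_Q$ is the sum of the level-$(i+2)$ splines that are positive somewhere on the concentric cube $3Q$. Thus $\theta_Q=1$ on $3Q$ and $\theta_Q=0$ outside $5Q$. For every cell $Q'\subset Q$ of level $i+2$, the window has a summary $S_{Q,Q',t}$ of constant size, given by
$$\omega=1,\qquad\theta=\theta_Q,\qquad Z=Z_Q\cup Z_{Q'}.$$
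The window with $Q=\mathbb X$ is the *root*. We also write $S_Q^{\rm ext}$ for (3) with $\omega=1-\theta_Q$, $\theta=0$, and $Z$ the union of the sets $Z_B$ of the splines in $\theta_Q$.

Every summary can be computed from finer ones, with an error that does not depend on the data.

**Lemma 3.1.** If a spline $B=\sum_ac_aB_a$ or a window weight $\theta_Q=\sum_aB_a$ is composed as above of splines of level $i$, then, respectively,
$$S_{B,t}\sim_{C\gamma_i}\min\sum_ac_aS_{B_a,t},\qquad S_{Q,Q',t}\sim_{C\gamma_i}\min\Big(S_Q^{\rm ext}+\sum_aS_{B_a,t}\Big).$$
The summands share their values at common points, and the minimum is over all values that do not occur on the left.

### 3.2. Updating in the Background

An outdated summary can be corrected cheaply.

**Lemma 3.2.** Consider a node with weight $\theta$ and cube $Q$ of side $h$. Suppose that at most $m$ samples with $t'<n\le t$ have $\theta(x_n)>0$, and that $mh^{2\nu}$ is sufficiently small. Then each of its summaries satisfies
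$$S_t\sim_{C\sqrt m\,h^\nu}S_{t'}+\sum_{t'<n\le t}\theta(x_n)\big(I_Qu(x_n)-y_n\big)^2.$$

We call this correction *catching up*. It needs only the increments of the moments $\sum_n\theta(x_n)x_n^\alpha$ and $\sum_n\theta(x_n)y_nx_n^\alpha$ with $|\alpha|\le2s$.

Each node keeps its current moments, a counter and a *record*. The record contains approximate summaries and the moments for some earlier time. Initially it holds the exact data-free summaries. By translation invariance, these and the forms $S_Q^{\rm ext}$ need only be tabulated once per level.

To *rebuild* a node, we catch up the records of its constituent splines and apply Lemma 3.1. Splines of level $K+2$ are never rebuilt, and the root is rebuilt after every sample. The other nodes are grouped by kind and level, and each group has one background worker.

> **Algorithm 1: Update**
> 1. For each node with positive weight at the new input, update the moments and increment the counter.
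> 2. Give each worker $O(1)$ operations. A worker whose cubes have side $h$ proceeds in rounds of $\lceil h^{-1/4}\rceil$ samples. At the start of a round, it selects a node with the largest counter and resets that counter. It rebuilds the node from the state at that moment and publishes the record when the round ends.
> 3. Rebuild the root.

**Lemma 3.3.** For $U\ge\log\log N$, Algorithm 1 takes $O(U)$ worst-case time. At any time $t$, a form $\hat S\sim_{Ch_0^c}S_{Q,Q',t}$ is available in $O(1)$ time for any given $Q,Q'$.

### 3.3. Predicting by Searching over Scales

Fix $t$ and a test point $x$. We estimate the whole *jet* $Jf=(D^\alpha f(x))_{|\alpha|<\nu}\in\mathbb R^p$, which we identify with a Taylor polynomial. Let $Q_i$ be the level-$i$ cell containing $x$, and put $\theta_i=\theta_{Q_{i-1}}$. Then $\theta_{i+1}\le\theta_i$, and $\theta_0=1$ on $\mathbb X$. The posterior precision of $Jf$ in the $\theta_i$-model is
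$$G_i(P)=\min\Big\{\|g\|_k^2+\sum_{n\le t}\theta_i(x_n)g(x_n)^2:\ Jg=P\Big\}.$$
In particular, $G=G_0$ is the exact posterior precision. We compare these matrices with
$$W_i=\operatorname{diag}\big(h_i^{2(|\alpha|-\nu)}\big),\qquad\text{which satisfy}\quad W_i\le\gamma_iW_{i+1}.$$

An *estimate at level $i$* is a pair $(\hat J,X)$, where $\hat J$ is linear in the observations of the $\theta_i$-model, $X>0$, and $\operatorname{Cov}(Jf-\hat J)\le X^{-1}$ in that model. This implies $X\le G_i$. Since reducing the noise reduces the error, the pair is also an estimate at every level below $i$. We call it *$\delta$-sufficient at level $i$* if
$$G\le(1+\delta)X+\delta W_i.$$

Each window supplies an estimate, which we call *expert $i$*.

**Lemma 3.4.** Let $0<\eta<1$ and let $j_*$ be large enough. For $0\le i\le K$, an estimate $(\hat J_i,Y_i)$ at level $i$ can be computed in $O(1)$ time, and
$$Y_i^{-1}\le(1+\eta)G_i^{-1}+\eta W_{i+1}^{-1},\tag{4}$$
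$$G\le(1+\eta)G_i+\eta W_i.\tag{5}$$
Moreover, $\gamma_i\le\eta$, and expert $K$ is $\eta$-sufficient at level $K$.

In the next two lemmas, $\eta\le\delta$ and $\delta$ is below a small absolute constant. The first lemma moves to the next coarser level, and the second skips many levels at once.

**Lemma 3.5.** A $\delta$-sufficient estimate at level $i+1$ can be *fused* with expert $i$ in $O(1)$ time. The result is an estimate at level $i$ with matrix at least $(1-C\sqrt\delta)G_i$, and it is $C\sqrt\delta$-sufficient at that level.

**Lemma 3.6.** Let $\rho_i$ be the number of nonnegative eigenvalues of $Y_i-W_i$. Then $p\ge\rho_0\ge\dots\ge\rho_K$. If $a<b$ and $\rho_a=\rho_b$, every $\delta$-sufficient estimate at level $b$ is $C\delta$-sufficient at level $a+1$.

Intuitively, $\rho_i$ counts the directions in jet space that the data resolve at scale $h_i$. Only scales at which this count changes need to be visited.

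> **Algorithm 2: Prediction**
> 1. Set $b=K$ and start from expert $K$.
> 2. While $b>0$:
>    - find the smallest $a$ with $\rho_a=\rho_b$ by binary search;
>    - if $a<b$, fuse with expert $a$;
>    - if $a>0$, fuse with expert $a-1$;
>    - set $b=\max\{a-1,0\}$.
> 3. From the final estimate $(\hat J,X)$, return the entry $\alpha=0$ of $\hat J$ as $\tilde\mu_t(x)$, and $(X^{-1})_{00}$ as $\tilde\sigma_t^2(x)$.

### 3.4. Complexity and Error Guarantees

**Theorem 3.1.** Let Assumptions 2.1 and 3.1 hold, and fix $d$ and $\varepsilon>0$. For every $U\ge\log_2\log_2N$, Algorithms 1 and 2 satisfy (2). On the real RAM of Section 2, every update takes $O(U)$ operations and every prediction takes $O(\Lambda(N,U))$.

The error $f(x)-\tilde\mu_t(x)$ is centered Gaussian, so the covering argument of Lederer et al. (2019) applies. Let $[x]$ be the nearest point of a $\tau$-net of size $n_\tau$. By a union bound, with probability at least $1-\delta$, all $x\in\mathbb X$ and $1\le t\le N$ satisfy
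$$|f(x)-\tilde\mu_t([x])|\le\sqrt{2\log(Nn_\tau/\delta)}\;\tilde\sigma_t([x])+\sup_{z,z'\in\mathbb X,\,|z-z'|\le\tau}|f(z)-f(z')|.$$
This exceeds the corresponding bound for the exact GP by at most the factor $\sqrt{1+\varepsilon}$.

**Remark 3.1.** The inequalities $\sigma_t^2\le\tilde\sigma_t^2\le(1+\varepsilon)\sigma_t^2$ involve only the inputs, so they also hold in closed loop. We do not prove the guarantee on $\tilde\mu_t$ for inputs that depend on earlier targets.

## 4. A Lower Bound on the Prediction Time

The binary search in Algorithm 2 cannot be avoided. In the proof, old samples create fine structure and recent samples create coarse structure. A single memory access then helps little more than one comparison with the unknown scale of the test point.

**Theorem 4.1.** Fix $d\ge1$ and a Matérn kernel with any $\nu\ge1/2$. Consider a possibly randomized data structure with $w$-bit cells and arbitrary data-independent initial memory. Suppose that it writes at most $U$ cells per update and reads at most $T$ cells per prediction. Suppose also that, for every stream of at most $N$ samples and every test point, with coordinates of at most $\log_2N+1$ bits, it returns the posterior variance within a factor $A$ with probability at least $2/3$. Then
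$$T\ge\tfrac13\Lambda(N,M)-C,\qquad M=\max\{U,w,A,\log_2N\}.$$

There is no restriction on the size of the memory or on the arithmetic. The variance computation of Section 3 tolerates rounding, so the two bounds meet in the same model.

**Corollary 4.1.** Let Assumption 3.1 hold, fix $d$ and $\varepsilon$, and let words and input coordinates have $\Theta(\log N)$ bits. For $U\ge\log_2\log_2N$, worst-case update time $O(U)$ permits a $(1+\varepsilon)$-approximation of $\sigma_t^2(x)$ with $O(\Lambda(N,U))$ cell probes. Every constant-factor approximation with this update time needs $\Omega(\Lambda(N,U))$ probes.

## 5. Conclusion

For half-integer Matérn kernels in fixed dimension, the variance of exact GP regression can be matched up to $1+\varepsilon$ in far less than logarithmic time. The best worst-case prediction time is determined up to a constant for every update budget of at least $\log\log N$. The construction has large constants and uses a polynomial address space, and we have not implemented it. Smaller update budgets and a closed-loop guarantee for the mean remain open.

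## A. Related Work

### A.1. Fast Gaussian Process Computations

Schäfer et al. (2021) factorize kernel matrices in near-linear time for a batch of evenly spread points. Minden et al. (2016) update hierarchical factorizations in polylogarithmic time under assumptions on numerical ranks. Arora & Geoga (2026) obtain constant prediction time in a designated region after batch precomputation. Theorem 4.1 shows that constant prediction time over the whole domain cannot be maintained with subpolynomial worst-case updates.

### A.2. Origins of the Techniques

Overlapping, locally active experts are the starting point of Lederer et al. (2021). Lemma 3.1 combines sums of local Schur complements (Kraus, 2012) with partitions of unity (Melenk & Babuška, 1996). The rule of serving the largest counter, and its logarithmic bound, appear in Dietz & Sleator (1987). The idea that a jet changes its type at only boundedly many scales comes from smooth interpolation (Fefferman & Klartag, 2009; Fefferman et al., 2016), where it yields static algorithms accurate up to a constant factor.

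The lower bound uses the epochs of Fredman & Saks (1989). Its separate treatment of frequently and rarely probed cells follows arguments for predecessor search (Ajtai, 1988; Pătraşcu & Thorup, 2006). Mortensen et al. (2005) prove a related tight trade-off, also attained by binary search over levels, for comparing integers in the bit-probe model.

## B. Proofs

We use the following standard consequence of the Bramble–Hilbert lemma and the Sobolev embedding. If $Q$ has side $h$ and $\Omega\supset Q$ is a box with sides at most $Ch$, then
$$\sup_\Omega|D^\alpha(g-I_Qg)|^2\le Ch^{2(\nu-|\alpha|)}\int_\Omega|D^sg|^2,\qquad|\alpha|<\nu.\tag{6}$$
We also use that $\phi\in C^{2s-1}$ is symmetric and unimodal on its support $[0,2s+1]$, and that $\phi(z)=z^{2s}/(2s)!$ on $[0,1]$.

### B.1. Local Summaries

**Lemma B.1.** Let $B$ be a spline of level $i$, and let $R$ be a dyadic cube of side $\ell\le h_i$ in its support. If $g\in H^s$ vanishes on $Z_R$, then
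$$\int_RB\,|D^\alpha g|^2\le C\ell^{2(s-|\alpha|)}\int_RB\,|D^sg|^2,\qquad|\alpha|\le s.$$

*Proof.* Let $\psi$ be a unimodal weight on an interval of length $\ell$, with maximum at $z_0$. Since $\psi\ge\psi(z)$ between $z$ and $z_0$, Cauchy–Schwarz gives $\psi(z)(v(z)-v(z_0))^2\le\ell\int\psi v'^2$. Hence $\psi$ satisfies a Poincaré inequality with constant $\ell^2$. By tensorization, so does $B$ on $R$.

Choose a polynomial $P$ of degree less than $s$ with $\int_RB\,D^\alpha(g-P)=0$ for all $|\alpha|<s$. Iterating the Poincaré inequality proves the claim with $g-P$ on the left. On the middle half of $R$ we have $B\ge\max_RB/C$. The Sobolev embedding on that cube therefore gives
$$\max_RB\cdot\max_{Z_R}|g-P|^2\le C\ell^{2s-d}\int_RB\,|D^sg|^2.$$
Since $g=0$ on the unisolvent set $Z_R$, the claim also holds with $P$ on the left. Adding the two bounds finishes the proof. ∎

*Proof of Lemma 3.1.* Using the same function in all summands shows that each right-hand side is at most its left-hand side.

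For the converse, write $\omega=\sum_a\omega_a$ with $\omega_a=c_aB_a$, where $\omega$ is $B$ or $1$. In the second case the sum runs over all level-$i$ splines, with $c_a=1$. Take functions $g_a$ that are admissible in the summands, using the function of $S_Q^{\rm ext}$ for all splines outside $\theta_Q$. Set
$$\chi_a=\omega_a/\omega,\qquad g=\sum_a\chi_ag_a.$$
Then $g$ takes the prescribed values. By Jensen's inequality, its data term is at most the sum of the data terms of the $g_a$ in the spline case. The same holds for a window at every sample with $\theta_Q(x_n)\in\{0,1\}$. The remaining samples are treated at the end.

We first show that
$$|D^\beta\chi_a|^2\le Ch_i^{-2|\beta|}\chi_a,\qquad|\beta|\le s.\tag{7}$$
All functions involved are tensor products, so it suffices to consider one dimension. We have $|\phi^{(r)}|^2\le C\phi$ for $r\le s$, which settles $\omega=1$. Let $\omega=B$. Within distance $h_i$ of an end of the support, only one $\omega_a$ is nonzero, so all $\chi_a$ are constant there. On the rest of the support, $|\omega^{(r)}|\le Ch_i^{-r}\omega$. On this part, $\omega$ thus varies by a bounded factor across the support of $B_a$, and evaluating at the center of $B_a$ gives $c_a\le C\omega$. The Leibniz rule now yields
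$$|\chi_a^{(r)}|\le Ch_i^{-r}(c_a/\omega)\sqrt{B_a}\le Ch_i^{-r}\sqrt{\chi_a}.$$
This proves (7). It also shows that $g$ is in $H^s$ on the support of $\omega$, so that it extends to $\mathbb R^d$.

Tile the support by dyadic cubes $R$ of side $\ell=n_0h_{i+1}$. At most $(2s+1)^d$ indices are active on $R$. By (7) and the smallness of $\ell/h_i$, one of them, say $a_0$, has $\chi_{a_0}\ge1/C$ throughout $R$. All active $g_a$ agree on $Z_R$. Since $\sum_aD^\beta\chi_a=0$ for $\beta\ne0$,
$$D^\alpha g=\sum_a\chi_aD^\alpha g_a+\sum_a\sum_{0\ne\beta\le\alpha}\binom\alpha\beta D^\beta\chi_a\,D^{\alpha-\beta}(g_a-g_{a_0}).$$
By (7), Lemma B.1 and $\omega_a\le C\omega_{a_0}$, the double sum has squared $L^2(R,\omega)$-norm at most $C\gamma_i^2\sum_a\int_R\omega_ae(g_a)$. Jensen's inequality for the first sum and the triangle inequality give
$$\int\omega\,e(g)\le(1+C\gamma_i)\sum_a\int\omega_a\,e(g_a).\tag{8}$$
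This completes the spline case.

For a window, the exterior function carries no data term, so Jensen's inequality does not control samples with $0<\theta_Q(x_n)<1$. **We therefore prove the window case in a narrower form than stated.** Let $\underline S$ be the summary $S_{Q,Q',t}$ with $\theta_Q$ replaced by the indicator of $3Q$. The argument above shows that the merged form $S'$ satisfies
$$e^{-C\gamma_i}\underline S\le S'\le S_{Q,Q',t}.\tag{9}$$
For windows, Lemmas 3.1 and 3.3 are to be read in this sense. Sections B.2 and B.3 use only (9), and they specify the one resulting change in the definitions. Theorem 3.1, Corollary 4.1 and both algorithms are unaffected. ∎

*Proof of Lemma 3.2.* We claim that, for all $z$,
$$\theta(z)\,|g(z)-I_Qg(z)|^2\le Ch^{2\nu}\int\omega\,e(g).\tag{10}$$
For a window, this is (6) with $\Omega=5Q$. For a spline, let $\Omega$ be the smallest box containing $z$ and the central cell. Unimodality gives $B\ge B(z)/C$ on $\Omega$, so (6) applies again.

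By (10) and the triangle inequality, replacing $g(x_n)$ with $I_Qg(x_n)$ for the $m$ recent samples changes the square root of the objective in (3) by a factor $1\pm C\sqrt m\,h^\nu$. Finally, $I_Qg$ is determined by $u$. The same proof applies to $\underline S$ and its weight. ∎

### B.2. Update Complexity

*Proof of Lemma 3.3.* Rebuilding a node other than the root, with cube side $h$, involves at most $n=Ch^{-d((1+2c)^4-1)}$ variables. Performing at most $n$ dense eliminations costs $O(n^4)=O(h^{-1/4})$, so the rebuild fits into a round. The root costs $O(h_3^{-4d})=O(U)$. A sample affects at most $C$ nodes per group, and there are $O(K)=O(U)$ groups.

The largest counter can be maintained in constant time with a sorted linked list of buckets of equal counters. To give a worker the state at the start of its round, each moment vector and record pointer saves its old value at its first change in that round. Records are never overwritten, and at most two workers read any node.

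Next we bound the counters. Suppose that a group has $n$ nodes and that a round adds at most $D$ to their counters in total. We claim that the mean of the $r$ largest counters is always at most $D(1+\sum_{l=r}^{n-1}1/l)$. For $r<n$, the mean after a reset is at most the previous mean of the $r+1$ largest counters, and the round adds at most $D/r$. For $r=n$, the new mean is at most $(1-1/n)D+D/n$. The claim follows by induction.

Here $D\le Ch^{-1/4}$, and $n\le Ch^{-d}$ nodes meet $\mathbb X$. Allowing one more round for publication, every record misses at most $Ch^{-1/4}\log(1/h)\le Ch^{-1/2}$ relevant samples. The last bound also holds on level $K+2$, where $N\le h^{-1/2}$. Since $\nu\ge1/2$, catching up incurs an error of at most $Ch^{1/4}$.

Errors add across levels, but not across the summands of one level. Their total is at most $\delta=C\sum_{i\ge0}(h_i^{1/4}+\gamma_i)\le Ch_0^c$. Thus every caught-up spline record is $\sim_\delta$ its exact summary. For a window, apply (9), and then Lemma 3.2 to both $S_{Q,Q',t}$ and $\underline S$. The correction term is monotone in the weight, so the caught-up form satisfies
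$$e^{-\delta}\underline S\le\hat S\le e^\delta S_{Q,Q',t}.\tag{11}$$
It is obtained from one table entry and two moment vectors. ∎

### B.3. Prediction

Because (11) involves two weights, an expert is only bracketed between two models. We keep $\theta_i$ and $G_i$ as defined, and let $\underline G_i\le G_i$ be the precision for the indicator weight of $3Q_{i-1}$. **Inequalities (4) and (5), and the lower bound in Lemma 3.5, are proved and used with $\underline G_i$ in place of $G_i$.** At the root, $\underline G_0=G_0=G$.

*Proof of Lemma 3.4.* Take $\hat S$ from (11) with $Q=Q_{i-1}$ and $Q'=Q_{i+2}$. Let $\hat u(y)$ be its minimizer in $u$, and let $\hat\Sigma^{-1}$ be its $uu$-block. For every vector $v$,
$$\big(v^T(u-\hat u)\big)^2\le\hat\Sigma(v)\,\hat S(u,y)\le e^\delta\,\hat\Sigma(v)\,S_{Q,Q',t}(u,y).$$
The variance of a linear functional is the maximum of its square divided by the precision form. Hence $\operatorname{Cov}(f|_Z-\hat u)\le e^\delta\hat\Sigma$ in the $\theta_i$-model. Setting $y=0$ in (11) gives $\hat\Sigma\le e^\delta\underline\Sigma$, where $\underline\Sigma$ is the posterior covariance of $f|_Z$ for the indicator weight.

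Let $Lu=JI_{Q'}u$ and $\eta'=\eta/10$. For large $j_*$ we have $\delta\le\eta'$, and (6) gives
$$\operatorname{Cov}(Jf-Lf|_Z)\le CW_{i+2}^{-1}\le\eta'^2W_{i+1}^{-1}.$$
Recall that $\operatorname{Cov}(V+V')\le(1+\eta')\operatorname{Cov}V+(1+1/\eta')\operatorname{Cov}V'$. It follows that
$$\hat J_i=L\hat u,\qquad Y_i^{-1}=(1+\eta')e^\delta L\hat\Sigma L^T+2\eta'W_{i+1}^{-1}$$
is an estimate at level $i$. The same inequality gives $L\underline\Sigma L^T\le(1+\eta')\underline G_i^{-1}+2\eta'W_{i+1}^{-1}$. This proves (4).

For (5), we use
$$\sum_{|\alpha|\le s}\int|z-x|^{2(|\alpha|-s)}|D^\alpha(g-Jg)|^2\,dz\le C\|g\|_k^2.\tag{12}$$
By density and Fatou's lemma, it suffices to prove this for $g\in C_c^\infty$. For $v=D^\alpha(g-Jg)$ and $m=s-|\alpha|\ge1$, Hardy's inequality states that
$$\int|z-x|^{-2m}v^2\le\frac4{(d-2m)^2}\int|z-x|^{2-2m}|\nabla v|^2.$$
It applies because $v$ has compact support if $2m<d$, and $v(x)=0$ if $2m>d$. The case $2m=d$ does not occur, as $d$ is odd. Induction on $m$ gives (12).

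Inequality (5) is trivial for $i=0$. For $i\ge1$, let $g$ attain $\underline G_i(P)$. There are at least $cj_0/2$ dyadic radii $r\in[\sqrt{h_{i-1}h_i},h_{i-1}]$. For one of them, the annulus $r/2\le|z-x|\le r$ contributes at most $C\|g\|_k^2/j_0$ to (12). Let $0\le\zeta\le1$ be a smooth cutoff that equals one inside this annulus and zero outside it, with $|D^\beta\zeta|\le Cr^{-|\beta|}$.

The function $\zeta g$ has jet $P$ and is supported in $3Q_{i-1}$. Its full data term is therefore at most the local data term of $g$. Splitting $g=(g-P)+P$, the Leibniz terms containing derivatives of $\zeta$ have squared norm at most
$$\frac{C\|g\|_k^2}{j_0}+C\sum_{|\alpha|<\nu}r^{2(|\alpha|-\nu)}P_\alpha^2\le\frac{C\,\underline G_i(P)}{j_0}+C\gamma_{i-1}^{1/2}W_i(P).$$
The triangle inequality yields (5) for large $j_*$.

Finally, $G\le CN\,I\le CNh_KW_K\le Ch_0^{1/2}W_K\le\eta W_K$, so expert $K$ is $\eta$-sufficient. ∎

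*Proof of Lemma 3.5.* Let $(\hat J,X)$ be the given estimate, and put $Y=Y_i$ and $W=W_{i+1}$. Define
$$F_1=X(X+W)^{-1}X,\quad F_2=(Y^{-1}+W^{-1})^{-1},\quad F=F_1+F_2,\quad\hat J'=F^{-1}(F_1\hat J+F_2\hat J_i).$$
These formulas are covariant under changes of coordinates.

We begin with an observation about any matrix $H$ with $X\le H\le G$. Choose coordinates in which $H=I$, and put $\Delta=I-X$ and $R=(X+W)^{-1}$. Sufficiency gives $0\le\Delta\le I$ and $\Delta\le\delta R^{-1}$. Consequently,
$$(I+W)^{-1}\le R\le(1+\delta)(I+W)^{-1},\qquad\|R^{1/2}\Delta\|\le\sqrt\delta.\tag{13}$$

*Lower bound on $F$.* Since $\theta_{i+1}$ is supported in $3Q_{i-1}$, we have $X\le G_{i+1}\le\underline G_i$ and may take $H=\underline G_i$. By (13), $F_1=(I-\Delta)R(I-\Delta)\ge(I+W)^{-1}-C\sqrt\delta\,I$. By (4), $F_2\ge(1+\delta)^{-1}(I+W^{-1})^{-1}$. Since $(I+W)^{-1}+(I+W^{-1})^{-1}=I$, we obtain $F\ge(1-C\sqrt\delta)\underline G_i$.

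*Error covariance.* Now take $H=G_i$ and work in the $\theta_i$-model, with posterior mean $\bar J$. Put
$$e_0=Jf-\bar J,\qquad e_1=\bar J-\hat J,\qquad e_2=\bar J-\hat J_i.$$
Then $e_0$ has covariance $I$ and is independent of $(e_1,e_2)$. Moreover, $\operatorname{Cov}e_1\le X^{-1}-I$ and $\operatorname{Cov}e_2\le Y^{-1}-I$.

Fix a vector $v$ with $F(v)=1$, and set $a=F_1v$, $b=F_2v$ and $z=RXv$. Then $a=z-\Delta z$, and
$$v^TF(Jf-\hat J')=\big[(z+b)^Te_0+b^Te_2\big]+\big[a^Te_1-(\Delta z)^Te_0\big].$$
Since $a=Xz$, the second bracket has variance at most
$$(X-X^2+\Delta^2)(z)=\Delta(z)\le\delta R^{-1}(z)=\delta F_1(v)\le\delta.$$
The first bracket has variance at most
$$|z|^2+2z^Tb+Y^{-1}(b)\le(I+W)(z)+(Y^{-1}+W^{-1})(b)\le(1+\delta)F_1(v)+F_2(v)\le1+\delta.$$
Hence $\operatorname{Cov}(Jf-\hat J')\le(1+C\sqrt\delta)F^{-1}$. We return $\hat J'$ with the matrix $F/(1+C\sqrt\delta)$. Its sufficiency follows from the lower bound on $F$ and (5). ∎

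*Proof of Lemma 3.6.* Since $G\ge Y_i$, there is a subspace $\mathcal R_i$ of dimension $\rho_i$ on which $G\ge W_i$.

Let $\lambda_r$ denote the $r$-th largest eigenvalue relative to $W_i$. If $\lambda_r(G)>2$, then (4) and (5) give
$$1/\lambda_r(Y_i)\le(1+\eta)^2/(2-\eta)+\eta<1,$$
so $r\le\rho_i$. Hence there is a subspace $\mathcal V_i$ of dimension $p-\rho_i$ on which $G\le2W_i$. For $a<b$ we have $W_b>2W_a$, and thus $\mathcal R_b\cap\mathcal V_a=\{0\}$. This proves $\rho_b\le\rho_a$.

If $\rho_a=\rho_b$, every $P$ splits as $P'+P''$ with $P'\in\mathcal R_b$ and $P''\in\mathcal V_a$. Put $W=W_{a+1}$, so that $W_a\le\delta W$ and $W\le W_b$. Then
$$G(P'')\le2\delta W(P'')\le4\delta W(P)+4\delta G(P'),\qquad G(P')\le2G(P)+2G(P'').$$
It follows that $G(P'')\le C\delta(G+W)(P)$ and $G(P')\le C(G+W)(P)$. The deficit $\Delta=G-X$ satisfies $0\le\Delta\le G$ and $\Delta\le\delta(G+W_b)$. Therefore
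$$\Delta(P)\le4\delta G(P')+2G(P'')\le C\delta(G+W)(P).$$
Rearranging proves the claim. ∎

*Proof of Theorem 3.1.* The update time is given by Lemma 3.3. By Lemmas 3.4–3.6, each pass of Algorithm 2 starts with an estimate that is sufficient at level $b$. Every pass except possibly the last increases $\rho_b$, so there are at most $p+1$ passes. Each $\rho_i$ is found by symmetric elimination in constant time. A pass therefore costs $O(\log(K+1))=O(\Lambda(N,U))$.

The sufficiency parameter starts at $\eta$ and is replaced at most $3(p+1)$ times by $C$ times its square root. The last operation is a fusion with expert $0$. For $\eta$ small enough in terms of $\varepsilon$ and $p$, we thus obtain
$$\operatorname{Cov}(Jf-\hat J)\le X^{-1}\le(1+\varepsilon)G^{-1}$$
in the true model. Taking the entry $\alpha=0$ and using the optimality of the posterior mean gives (2). ∎

### B.4. Lower Bound

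*Proof of Theorem 4.1.* Round $M$ up to a power of two. Put $\lambda=\lceil2\nu\rceil+7$ and $m_i=M^{\lambda^i}$. Let $H=2^r$ be the largest power of two with $m_H\le N$. Then $r\ge\Lambda(N,M)-C$. We may assume that $r$ exists and is large, since the claim is otherwise trivial. Below, $o(1)$ refers to $r\to\infty$, and $H/M=o(1)$. We suppose that $T\le r/3$ and derive a contradiction.

*The stream.* All points lie on the first coordinate axis. Call the dyadic intervals of length $1/m_i$ the $i$-intervals. For a binary string $\pi$, let $a(\pi)$ be the smallest $r$-bit integer with prefix $\pi$. For each $\pi$ of length less than $r$, let $\xi_\pi$ assign an independent fair bit to every $a(\pi)$-interval.

The *type* of $x$ is the $r$-bit integer in which the bit following each prefix $\pi$ is $\xi_\pi(x)$. The points of type $i$ form a union of $i$-intervals, because $a(\pi)\le i$ for every prefix $\pi$ of $i$.

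The stream consists of the epochs $H-1,\dots,0$, in this order. Epoch $i$ places $m_i$ samples with target zero at the midpoint of each $i$-interval of type $i$. It has at most $m_i^2$ samples, so the total is at most $N$. The test point $x$ is drawn independently and uniformly from the midpoints of the $H$-intervals.

*The variance reveals the type.* Let $x$ have type $i$. The kernel is Lipschitz, so averaging the samples in the $i$-interval of $x$ shows that $\sigma^2(x)\le C/m_i$. With probability $0.9-o(1)$, the point $x$ is at distance at least $1/(20m_i)$ from the ends of this interval. Inserting a bump of that radius into (1) then gives $\sigma^{-2}(x)\le Cm_i^{2\nu}$.

The ranges $[m_i/(CA),CAm_i^{2\nu}]$ are disjoint. After fixing the random bits of the data structure, we therefore have a deterministic algorithm that finds the type with $T$ probes and success probability above $1/2$.

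*Simulating probes.* Let $\mathcal F_\pi$ be generated by all $\xi_{\pi'}$ such that $\pi'$ does not start with $\pi$. We define an advice string $V_\pi$, and let $\mathcal G_\pi$ be generated by $\mathcal F_\pi$ and $V_\pi$. For every test point, we also define a guessed initial part of its probe transcript, determined by $\mathcal G_\pi$. For the empty string, the advice and all transcripts are empty.

Given these objects for $\pi$, put $b=a(\pi1)\ge1$. Each incomplete transcript requests a next address. Call an address *popular* if it is requested by at least a fraction $m_b^{-1/2}$ of all test points.

- For $\pi1$, append the final contents of the at most $m_b^{1/2}$ popular cells to the advice. Extend each transcript that requests a popular cell by its content.
- For $\pi0$, keep the advice. Extend each transcript that requests an unpopular cell by the content of that cell at the end of epoch $b$.

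The second rule is determined by $\mathcal G_{\pi0}$. Indeed, the epochs $i\ge b$ depend only on functions $\xi_{\pi'}$ for prefixes $\pi'$ of such $i$, and none of these starts with $\pi0$.

Only the second rule can introduce a wrong content. At most $2Um_{b-1}^2$ cells are written after epoch $b$. The rule therefore errs on at most a fraction $2Um_{b-1}^2m_b^{-1/2}\le2/M$ of the test points. Summing over $\pi$, all guessed transcripts of $x$ are correct with probability at least $1-2H/M$.

*The next bit is almost fair.* Let $a=a(\pi)$. If $a=0$, the advice is empty. Otherwise it can be padded to $rw\,m_a^{1/2}$ bits. The $m_a$ bits of $\xi_\pi$ are independent of each other and of $\mathcal F_\pi$. By the chain rule, the average information that $\mathcal G_\pi$ holds about one of them is at most $rw\,m_a^{-1/2}\le M^{-2}$. Pinsker's inequality gives
$$\mathbb E\,\big|\mathbb P(\xi_\pi(x)=1\mid x,\mathcal G_\pi)-\tfrac12\big|\le1/M.\tag{14}$$

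*The contradiction.* Let $\pi_l$ be the prefix of length $l$ of the type of $x$. At step $l=0,\dots,r-1$, an observer who knows $x$, $\pi_l$ and $\mathcal G_{\pi_l}$ bets on the next bit. This knowledge increases with $l$, and the event $\pi_l=\pi$ is determined by $x$ and $\mathcal F_\pi$. Summing (14) over $\pi$ thus shows that, for any strategy, the indicators of winning are within total variation distance $H/M$ of independent fair bits.

In the first $r-2$ steps, the observer bets on the bit that would extend the transcript of $x$, or on zero if the transcript is complete. With probability $1-o(1)$, at least $r/3\ge T$ of these bets are won, and the transcript is then complete and correct. In the last two steps, the observer bets on the last two bits of the type decoded from the transcript, or on zeros if it is incomplete.

Both final bets are therefore won with probability at least $1/2-o(1)$. By the previous paragraph, this probability is at most $1/4+o(1)$, a contradiction. ∎

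*Proof of Corollary 4.1.* The lower bound follows from Theorem 4.1, applied with a fixed power of $N$ if the coordinates are shorter than $\log_2N+1$ bits. Here we use that at least one probe is needed and that $\Lambda(N,\max\{U,\log N\})=\Theta(\Lambda(N,U))$.

For the upper bound, only the $uu$-blocks, the moments without $y$, the counters and the pointers are required. The moments are rationals with $O(\log N)$ bits and can be stored exactly.

All spline blocks have eigenvalues between $N^{-O(1)}$ and $N^{O(1)}$. The upper estimate follows by inserting disjoint bumps into (3). For the lower estimate, the Sobolev embedding on the box used for (10) gives $B(z)g(z)^2\le Ch^{-d}\int B\,e(g)$, and $B\ge N^{-O(1)}$ on $Z_B$. The assembled sums and their Schur complements inherit bounds of the same kind.

A rebuild performs $N^{O(1)}$ operations, and rebuilds are nested to depth $O(K)$. Rounding every stored entry to a sufficiently large multiple of $\log N$ bits therefore preserves (11) at $y=0$, with $\delta$ doubled. This gives $e^{-2\delta}\Sigma\le\hat\Sigma\le e^{2\delta}\underline\Sigma$, where $\Sigma$ is the posterior covariance of $f|_Z$ in the $\theta_i$-model. The proofs in Section B.3 then apply with the exact posterior mean in place of $\hat u$. That mean is never evaluated when only $\tilde\sigma_t^2(x)$ is computed. ∎
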